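# Sharp limits on principal component estimation from the depth covariance matrix with finitely many projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Depth Covariance Matrix (DCM) estimates principal components from spatial signs weighted by outlyingness. Its theory assumes exact depths, but halfspace and projection depth are commonly computed from $m$ one-dimensional projections. We determine the effect of this on the first principal axis. The data are normal or $t_\nu$ ($\nu>2$) in a fixed dimension $p$, and the ratio of the top two eigenvalues is bounded away from 0 and 1. For uniformly random directions we find the order of the mean squared angular error for every sample size $n$, every $m$, and all values of the remaining eigenvalues. At a fixed distribution the error is $O(1/n)$ if and only if $m\gtrsim n^{(p-1)/(p+3)}$. When the eigenvalues are widely spread, the error is not monotone in $m$ and can return to constant order $p-2$ times. For $p\ge3$, every finite set of directions fixed in advance leaves, at some distribution in the model, an asymptotic error bounded below independently of the size of the set. In contrast, reflecting random directions in a root-$n$ consistent pilot axis reproduces the exact-depth estimator to first order at each fixed distribution, however slowly $m$ grows.

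## 1 Introduction

One way to protect Principal Components Analysis (PCA) against heavy tails is to map the observations into a bounded set first. The Sign Covariance Matrix (SCM) uses the unit sphere (Locantore et al., 1999), at a price in efficiency (Magyar and Tyler, 2014). Majumdar (2015) proposed multiplying each sign by a bounded, depth-based measure of outlyingness, and reported substantial efficiency gains for the resulting Depth Covariance Matrix. Majumdar and Chatterjee (2022) extend the proposal to general weights, and Zuo and Cui (2005) study a related class of scatter matrices. The theory in these papers concerns exact, affine invariant depths. For halfspace and projection depth these require an optimization over all directions. In practice one often optimizes over $m$ random directions instead (Dyckerhoff, 2004; Cuesta-Albertos and Nieto-Reyes, 2008), as Majumdar (2015) notes for projection depth.

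Earlier analyses of this approximation focus on the depth values. Nagy et al. (2020) obtain the uniform rate $(\log m/m)^{2/(p-1)}$ for halfspace depth at unimodal elliptical distributions, with a constant that depends on the scatter matrix. Briend et al. (2023) show that points of intermediate depth under an isotropic log-concave law need exponentially many directions in $p$. Inserting the uniform rate into the DCM guarantees root-$n$ accuracy once $m\gtrsim n^{(p-1)/4}\log n$. It gives no lower bound for the eigenvectors, and does not describe the role of the eigenvalues.

In this paper we prove matching upper and lower bounds for the first principal axis. Consider normal or $t_\nu$ data with scatter eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, where $p$ is fixed and $\lambda_2/\lambda_1$ is bounded away from 0 and 1. With uniformly random directions, the mean squared angular error has order
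$$
\frac1n+\sum_{k=2}^p\min\left\{\frac m{m_k},\ \Big(\frac{m_k}m\Big)^{\frac{k+3}{k-1}}\right\},\qquad m_k=\prod_{j<k}\Big(\frac{\lambda_j}{\lambda_k}\Big)^{1/2}.
$$
At a fixed distribution, the number of directions needed is therefore sublinear in $n$. For $p=17$, the dimension of the bus data as analyzed by Majumdar (2015), the exponent of $n$ falls from $4$ to $4/5$. On the other hand, the error has a peak of constant height at every $m_k$. A component of negligible variance can thus tilt the first axis, and adding directions can make the estimate worse. For $p\ge3$ we show that no set of directions fixed in advance avoids this.

The exponent $(p+3)/(p-1)$ is known from the variance of random polytopes inscribed in a fixed smooth convex body (Reitzner, 2003; Richardson et al., 2008; Turchi and Wespi, 2018). We take from Reitzner the use of the Efron–Stein inequality. Our functional is a mean width with a weight of changing sign, and our bounds hold uniformly as the law of the vertices collapses onto subspheres. The peaks come from this collapse.

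The paper is organized as follows. Section 2 sets out the model and the depths. Section 3 defines the DCM based on a set of directions and separates its two sources of error. Section 4 gives the bounds for random and for fixed directions. Section 5 gives conditions under which the approximation costs no efficiency, and Section 6 concludes. Technical lemmas and proofs are in Appendices A and B.

## 2 Preliminaries

### 2.1 Model and spatial signs

Write $S(x)=x/\|x\|$, with $S(0)=0$, and $SS(x;\mu)=S(x-\mu)S(x-\mu)^T$. Let $p\ge2$. We observe independent copies $x_1,\dots,x_n$ of
$$X=\mu+\Gamma\Lambda^{1/2}Z,$$
where $\Gamma=(\gamma_1,\dots,\gamma_p)$ is orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p>0$. Put $\Sigma=\Gamma\Lambda\Gamma^T$. Let $F$ be the law of $X$ and $F_n$ the empirical distribution. We assume the following throughout.

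**(C1)** *Distribution*: $Z$ is standard normal, or spherical $t_\nu$ with $\nu>2$.

**(C2)** *Leading eigenvalues*: $\delta\le\lambda_2/\lambda_1\le1-\delta$ for a fixed $\delta\in(0,1/2]$.

**(C3)** *Location*: either $\hat\mu=\mu$, or $\hat\mu$ is an estimator equivariant under translations and orthogonal maps with $E\min\{1,\|\hat\mu-\mu\|^2/\lambda_1\}\le B/n$.

The sample mean satisfies (C3), and so does the halfspace median (see the proof of Lemma 3.1). There is no lower bound on $\lambda_3,\dots,\lambda_p$.

Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $p,\nu,\delta,B$. We write $\angle(a,b)\in[0,\pi/2]$ for the angle between two lines, $\mathbf e_i$ for the coordinate vectors, and $\sigma$ for the uniform probability on the sphere $\mathbb S^{p-1}$.

### 2.2 Outlyingness from a set of directions

For a unit vector $u$, define the univariate outlyingness $H_n(x,u)$ in one of two ways.

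- **Halfspace depth:**
$$H_n(x,u)=\tfrac12-\min\big(F_n\{y:u^Ty\le u^Tx\},\,F_n\{y:u^Ty\ge u^Tx\}\big).$$
- **Projection depth:**
$$H_n(x,u)=\frac{|u^Tx-\mathrm{med}(u)|}{|u^Tx-\mathrm{med}(u)|+\mathrm{MAD}(u)}.$$
Here $\mathrm{med}(u)$ and $\mathrm{MAD}(u)$ are the median and median absolute deviation of the $u^Tx_i$, and $0/0=0$.

For a nonempty set $\mathcal U\subseteq\mathbb S^{p-1}$ put $\tilde D^n_{\mathcal U}(x)=\sup_{u\in\mathcal U}H_n(x,u)$. When $\mathcal U$ is the whole sphere, this is the largest population depth minus the sample depth, the 'htped' of Majumdar (2015). All our results hold for both depths.

Define the standardized point and direction by
$$z=\Lambda^{-1/2}\Gamma^T(x-\mu),\qquad v(u)=S(\Lambda^{1/2}\Gamma^Tu).$$
Let $G$ be the distribution function of $Z_1$ and $q=G^{-1}(3/4)$. The population version of $H_n$ is $H(x,u)=g(|v(u)^Tz|)$, where $g(t)=G(t)-1/2$ for halfspace depth and $g(t)=t/(t+q)$ for projection depth. In both cases $w=g^2$ takes values in $[0,1]$, its derivative is continuous and positive on $(0,\infty)$, and $w'(t)$ and $tw'(t)$ are bounded.

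## 3 Depth covariance matrix from finitely many directions

The sample DCM based on $\mathcal U$ is
$$\hat S_{\mathcal U}=\frac1n\sum_{i=1}^n\big(\tilde D^n_{\mathcal U}(x_i)\big)^2SS(x_i;\hat\mu).$$
Let $\hat\gamma_{\mathcal U}$ be its leading eigenvector, drawn uniformly from the leading eigenspace in case of a tie. We omit the subscript when $\mathcal U=\mathbb S^{p-1}$. As in Majumdar (2015), accuracy is measured by the Mean Squared Prediction Angle
$$MSPA(\hat\gamma_{\mathcal U})=E\,\angle(\hat\gamma_{\mathcal U},\gamma_1)^2.$$
For random $\mathcal U$, the expectation includes the directions.

To describe the population version, set
$$h_{\mathcal U}(z)=\sup_{u\in\mathcal U}|v(u)^Tz|,\qquad s(z)=S(\Lambda^{1/2}z),\qquad\omega(t)=Ew(t\|Z\|).$$
Then $\omega$ is strictly increasing and Lipschitz on $[0,1]$, with $\omega'\ge c$ on $[1/4,1]$. In the eigenbasis of $\Sigma$, the population matrix is
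$$T_{\mathcal U}=E\big[w(h_{\mathcal U}(Z))\,s(Z)s(Z)^T\big]=\int\omega(h_{\mathcal U}(\xi))\,s(\xi)s(\xi)^T\,d\sigma(\xi).\tag{1}$$

**Lemma 3.1.** *Under (C1)–(C3), for $\mathcal U$ any fixed nonempty finite set or the whole sphere,*
$$E\|\Gamma^T\hat S_{\mathcal U}\Gamma-T_{\mathcal U}\|^2\le C/n.$$
*In particular, the exact-depth estimator satisfies $MSPA(\hat\gamma)\le C/n$.*

Any larger error is therefore caused by the directions. For the matrix as a whole, this error is large. Indeed, $m$ pairs of caps of radius $cm^{-1/(p-1)}$ cover at most half of the sphere, so every set of $m$ directions gives
$$\operatorname{Tr}(T-T_{\mathcal U})=\int\{\omega(1)-\omega(h_{\mathcal U})\}\,d\sigma\ge c\,m^{-2/(p-1)}.$$
Root-$n$ consistency for the exact population DCM thus requires $m\gtrsim n^{(p-1)/4}$. The next section shows that the leading eigenvector needs fewer directions.

## 4 Error bounds

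### 4.1 Random directions

For $2\le k\le p$ let
$$m_k=\prod_{j<k}\Big(\frac{\lambda_j}{\lambda_k}\Big)^{1/2},\qquad\beta_k=\frac{k+3}{k-1},\qquad\Psi=\sum_{k=2}^p\min\Big\{\frac m{m_k},\Big(\frac{m_k}m\Big)^{\beta_k}\Big\}.$$
Put $\lambda_{p+1}=0$ and $m_{p+1}=\infty$. The $m_k$ are nondecreasing and the $\beta_k$ are decreasing, so
$$\Psi\asymp(m_k/m)^{\beta_k}+m/m_{k+1}\qquad\text{when }m_k\le m<m_{k+1}.\tag{2}$$

**Theorem 4.1.** *Assume (C1)–(C3). Let $\mathcal U$ consist of $m$ independent uniform directions, independent of the data. Then for all $n,m\ge1$,*
$$c\,(n^{-1}+\Psi)\le MSPA(\hat\gamma_{\mathcal U})\le C\,(n^{-1}+\Psi).$$

The two terms in (2) have different origins. When $m_k\ll m\ll m_{k+1}$, the standardized directions cover the unit sphere of the first $k$ coordinates, and the irregularity of this covering gives the first term. With probability of order $m/m_{k+1}$, one direction lies far from that subsphere and changes the weights of a fixed fraction of the data. This gives the second term.

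**Corollary 4.2.** *In the setting of Theorem 4.1:*

*(a) For fixed $\Sigma$, $MSPA(\hat\gamma_{\mathcal U})\asymp n^{-1}+m^{-(p+3)/(p-1)}$, with constants depending also on $\Sigma$. It is $O(1/n)$ if and only if $m\gtrsim n^{(p-1)/(p+3)}$.*

*(b) For $p\ge3$ and $\kappa\ge2$, the supremum of $MSPA(\hat\gamma_{\mathcal U})$ over all $\Sigma$ satisfying (C2) and $\lambda_1/\lambda_p\le\kappa$ has order*
$$n^{-1}+\min\big\{1,(\kappa^{(p-1)/2}/m)^{(p+3)/(p-1)}\big\}.$$

For an example, take $\Lambda=\operatorname{diag}(2,1,\tau)$ with $\tau$ small. Then
$$MSPA(\hat\gamma_{\mathcal U})\asymp n^{-1}+m^{-5}+\min\{m\tau,(m\tau)^{-3}\}.$$
For large $n$, the error falls to order $\tau^{5/6}$ at $m\approx\tau^{-1/6}$. It climbs back to constant order at $m\approx\tau^{-1}$, and then falls again. In dimension $p$ there are $p-2$ such returns when $n$ and all the ratios $\lambda_k/\lambda_{k+1}$, $2\le k<p$, are large.

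### 4.2 Arbitrary fixed directions

One might hope to remove the peaks by using a grid or another designed set of directions. The next result rules this out.

**Theorem 4.3.** *Let $p\ge3$, and assume (C1) and (C3). For every fixed set $\mathcal U$ of $m\ge1$ directions there is a matrix $\Sigma$ with*
$$\lambda_1=2,\qquad\lambda_2=\dots=\lambda_{p-1}=1,\qquad(2m)^{-C}\le\lambda_p\le1,$$
*such that for every $n$,*
$$P\{\angle(\hat\gamma_{\mathcal U},\gamma_1)\ge c\}\ge1-C/n.$$
*The constants do not depend on $m$ or $\mathcal U$.*

At the same distributions, the exact-depth estimator has $MSPA\le C/n$ by Lemma 3.1. Its uniform consistency over (C2) is thus lost under every fixed finite approximation.

## 5 Efficiency properties

We now compare the approximation with the exact-depth estimator at a fixed distribution. Above the threshold in Corollary 4.2(a), the two agree to first order. The threshold disappears if the directions may depend on the data. The device is a form of antithetic sampling (Hammersley and Morton, 1956).

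**Theorem 5.1.** *Fix $\Sigma$ and assume (C1)–(C3). Let $\mathcal U$ be as in Theorem 4.1, with $m=m(n)\to\infty$.*

*(a) If $m/n^{(p-1)/(p+3)}\to\infty$, then $\sqrt n\,\angle(\hat\gamma_{\mathcal U},\hat\gamma)\to0$ in probability.*

*(b) Let $\tilde\gamma$ be a unit vector with $\angle(\tilde\gamma,\gamma_1)=O_P(n^{-1/2})$, and put $\tilde{\mathcal U}=\mathcal U\cup(I-2\tilde\gamma\tilde\gamma^T)\mathcal U$. Then $\sqrt n\,\angle(\hat\gamma_{\tilde{\mathcal U}},\hat\gamma)\to0$ in probability, whatever the growth rate of $m$.*

The pilot $\tilde\gamma$ may be computed from the same sample, for instance from the SCM. In both cases the estimator inherits the limiting distribution, and hence the efficiency, of the exact DCM. We do not use the claim in Lemma 4.1 of Majumdar (2015) that estimating the depth is negligible at order $n^{-1/2}$. That term is retained in our proof, and it cancels between the two estimators.

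## 6 Conclusion

Under (C1)–(C3), we have found the order of the error of the first DCM axis computed from uniformly random projections. At a fixed distribution, order $n^{(p-1)/(p+3)}$ such directions are necessary and sufficient for the parametric rate. For $p\ge3$, no set chosen in advance is uniformly consistent once the minor eigenvalues may be small.

The bounds are sharp only up to constants, which depend on the dimension and which we have not evaluated. We have not treated the regime $\lambda_2/\lambda_1\to0$, the later principal axes, or growing $p$. Theorem 5.1(b) is pointwise in $\Sigma$, and a uniform version remains open.

# Appendix

## A Form of the standardized directions

Take $\Gamma=I$ and fix $k\in\{2,\dots,p\}$. Write $x=(x',x'')$, where $x'$ contains the first $k$ coordinates. For unit vectors $v$ and $\xi$ put
$$\theta=S(v'),\qquad\eta=\|v''\|,\qquad\zeta=S(\xi'),\qquad\ell_v(\xi)=\|\xi'\|-|\theta^T\xi'|.$$
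Also put
$$\varepsilon=(\lambda_{k+1}/\lambda_k)^{1/2},\qquad r=(m_k/m)^{1/(k-1)},$$
so that $\varepsilon^k=m_k/m_{k+1}$ and $r^{k+3}=(m_k/m)^{\beta_k}$. By the triangle inequality,
$$|v^T\xi|\le\|\xi'\|-\ell_v(\xi)+\eta.\tag{A.1}$$
For $v'\ne0$ and $t>0$ we have
$$\sigma\{\|\xi'\|\le t\}\le Ct^k,\qquad\sigma\{\ell_v\le t\}\le Ct^{(k-1)/2}.\tag{A.2}$$
The first bound is the volume of a tube around a subsphere, and is trivial for $k=p$. For the second, $\zeta$ is uniform and independent of $\|\xi'\|$. The conditional probability given $\|\xi'\|$ is thus at most $C(t/\|\xi'\|)^{(k-1)/2}$, which is integrable by the first bound.

A uniform direction has standardized version $v=S(\Lambda^{1/2}y)$ with $y\sim N_p(0,I)$. Let $Y=\|y''\|/\|y'\|$. For every $t>0$ we have $P(Y\le t)>0$ and $P(Y>t)\le Ct^{-k}$.

**Lemma A.1.** *For such a random $v$:*

*(a) The density of $\theta$ with respect to the uniform probability on $\mathbb S^{k-1}$ lies between $1/m_k$ and $|\theta_k|^{-k}/m_k$.*

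*(b) $Y$ is independent of $\theta$, and $\eta\le\varepsilon Y\le Y$.*

*(c) $P(\eta>t)\le Ct^{-k}/m_{k+1}$, and hence $E\eta^{k+1}\le C/m_{k+1}$.*

*(d) For $v^*\in\mathbb S^{k-1}\times\{0\}$ and $t>0$, $P(\|v-v^*\|\le t)\ge c(t)/m_k$.*

*Proof.* The vector $\theta$ is angular central Gaussian (Tyler, 1987), with density
$$m_k^{-1}\Big(\sum_{i\le k}\lambda_k\theta_i^2/\lambda_i\Big)^{-k/2}.$$
The sum lies in $[\theta_k^2,1]$, which gives (a). Part (b) holds because $\theta$ is a function of $S(y')$ and $\eta\le\|v''\|/\|v'\|\le\varepsilon Y$.

If $\eta>t$, then $|y_i|\le(\lambda_{k+1}/\lambda_i)^{1/2}\|y''\|/t$ for every $i\le k$. Conditioning on $y''$ gives the tail bound in (c), and integration over $0<t\le1$ gives the moment bound. Finally, $\|v-(\theta,0)\|\le2\eta$, so (d) follows from (a) and (b). ∎

Given $m\ge2$ independent copies $v_1,\dots,v_m$, let $h(\xi)$ and $h_{(2)}(\xi)$ be the largest and second largest of the $|v_j^T\xi|$. Define the deficit $d(\xi)=(\|\xi'\|-h_{(2)}(\xi))_+$.

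**Lemma A.2.** *For every unit $\xi$ and every $\rho>0$,*
$$P\big\{h_{(2)}(\xi)<\|\xi'\|(1-\varepsilon^2-\rho^2)\big\}\le2\exp\{-c(\rho/r)^{k-1}\}.$$
*Hence $E\,d(\xi)^a\le C_a(\varepsilon^2+r^2)^a$ for $a>0$.*

*Proof.* We may assume $\xi'\ne0$ and $\rho\le1$. Call $v$ good if $\|\theta-\zeta\|\le\rho$, $Y\le1$ and $v''^T\xi''\ge0$. By Lemma A.1 and the symmetry $y''\mapsto-y''$, this has probability at least $c\rho^{k-1}/m_k$. A good direction satisfies $v^T\xi\ge\|\xi'\|(1-\varepsilon^2)(1-\rho^2/2)$.

Split the directions into two groups, each of size at least $m/3$. The stated event forces one group to contain no good direction, which gives the tail bound. Integrating it gives the moment bound. ∎

**Lemma A.3.** *The matrix $T^\circ=E[w(\|Z'\|)s(Z)s(Z)^T]$ is diagonal. It satisfies $T^\circ_{11}-T^\circ_{jj}\ge c$ for $2\le j\le k$, and $T^\circ_{jj}\le C\varepsilon$ for $j>k$.*

*Proof.* Changing the signs of coordinates shows that $T^\circ$ is diagonal. For $2\le j\le k$, exchange $Z_1$ and $Z_j$ in the expression for $T^\circ_{jj}$. With $b=\sum_{i\ne1,j}\lambda_iZ_i^2$, this gives
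$$T^\circ_{11}-T^\circ_{jj}=E\left[\frac{w(\|Z'\|)Z_1^2\{(\lambda_1^2-\lambda_j^2)Z_j^2+(\lambda_1-\lambda_j)b\}}{(\lambda_1Z_1^2+\lambda_jZ_j^2+b)(\lambda_jZ_1^2+\lambda_1Z_j^2+b)}\right]\ge\delta\,E\frac{w(\|Z'\|)Z_1^2Z_j^2}{\|Z\|^4}.$$
For $j>k$ we have $T^\circ_{jj}\le E\min(1,\varepsilon^2Z_j^2/Z_1^2)\le C\varepsilon$, because $Z_j/Z_1$ is Cauchy. ∎

## B Proofs

We take $\mu=0$ throughout, and $\Gamma=I$ except in the proof of Theorem 4.3. We use two facts about a symmetric matrix $A$ with leading unit eigenvector $\gamma$.

First, suppose $D$ is diagonal and $D_{11}-\max_{j>1}D_{jj}\ge c$. The Davis–Kahan theorem, in the form of Yu et al. (2015), gives
$$\sin\angle(\gamma,\mathbf e_1)\le2\|A-D\|/c.\tag{B.1}$$
Second, if $0\preceq A\preceq I$, as holds for $\hat S_{\mathcal U}$, then
$$|A_{12}|\le\sin\angle(\gamma,\mathbf e_1).\tag{B.2}$$
Indeed, if $A\gamma=a\gamma$, then $A_{12}=\mathbf e_2^T(A-aI)\{\mathbf e_1-(\gamma^T\mathbf e_1)\gamma\}$, and $\|A-aI\|\le1$.

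### Proof of Lemma 3.1

Let $\Delta_n$ be the supremum of $|F_n-F|$ over halfspaces. Halfspaces form a VC class, so $E\Delta_n^2\le C/n$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). We claim that
$$\sup_{x,u}|H_n(x,u)-H(x,u)|\le C\Delta_n.\tag{B.3}$$
For halfspace depth this is immediate. For projection depth, work in standardized coordinates. Since $G'$ is positive and continuous, $\Delta_n\le c$ implies that every median is within $C\Delta_n$ of 0 and every MAD is within $C\Delta_n$ of $q$. The map $(a,b)\mapsto|t-a|/(|t-a|+b)$ is Lipschitz on $b\ge q/2$, uniformly in $t$. This proves (B.3) when $\Delta_n\le c$, and otherwise (B.3) follows from boundedness.

In the same way, a halfspace median has population depth at least $1/2-2\Delta_n$. Its standardized norm is thus at most $C\Delta_n$ when $\Delta_n\le c$, so it satisfies (C3).

Next put $a=\|\hat\mu\|/\sqrt{\lambda_1}$ and $b_i=\sqrt{\lambda_1}/\|x_i\|$. By (C2), $P(b_i>t)\le P\{\delta(Z_1^2+Z_2^2)<t^{-2}\}\le Ct^{-2}$. Let $\bar b=n^{-1}\sum_i\min(b_i,\sqrt n)$ and $N=\#\{i:b_i>\sqrt n\}$. Then
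$$L_n:=\frac1n\sum_i\|SS(x_i;\hat\mu)-SS(x_i;0)\|\le\frac Cn\sum_i\min(1,ab_i)\le C\{\min(1,a\bar b)+N/n\}.$$
Here $EN^2\le C$ and $E\bar b\le C_0$ for a constant $C_0$. The terms of $\bar b$ are at most $\sqrt n$ and have variance at most $C_0\sqrt n$. Bernstein's inequality therefore gives $P(\bar b>2C_0)\le e^{-c\sqrt n}$. With (C3), this yields $EL_n^2\le C/n$.

Replacing $H_n$ by $H$ and $\hat\mu$ by 0 thus costs $C/n$ in mean square. What remains is an average of bounded independent matrices with mean $T_{\mathcal U}$, which proves the first assertion. The second follows from (B.1) and Lemma A.3 with $k=p$. ∎

### Proof of Theorem 4.1: upper bound

Angles are bounded, so we may assume that $\Psi$ is smaller than a suitable constant. Since $m_2\le\delta^{-1/2}$, this forces $m\ge\max(2,m_2)$. Choose $k$ with $m_k\le m<m_{k+1}$. By (2), the quantities $r^{k+3}$ and $m/m_{k+1}$ are $O(\Psi)$, and so is $\varepsilon^k\le m/m_{k+1}$.

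The Efron–Stein inequality (Efron and Stein, 1981) states that a function $V$ of independent variables satisfies $\operatorname{Var}V\le\sum_jE(V-V_j)^2$ whenever $V_j$ does not depend on the $j$th variable. Apply it to each entry of (1), deleting one direction at a time. This gives
$$E\|T_{\mathcal U}-ET_{\mathcal U}\|^2\le C\,E\sum_jI_j^2,\qquad I_j=\int_{A_j}(h-h_{(2)})\,d\sigma,$$
where $A_j$ is the set on which $v_j$ alone attains the maximum $h$. The sets $A_j$ are disjoint.

Write $\eta_j=\|v_j''\|$ and $\ell_j=\ell_{v_j}$. On $A_j$, (A.1) gives
$$h-h_{(2)}\le\eta_j+d-\ell_j\le2\eta_j1\{\ell_j\le2\eta_j\}+2d\,1\{\ell_j\le2d\}.$$
By (A.2), the first term integrates to at most $C\eta_j^{(k+1)/2}$. For the second, split according to whether $d\le t$:
$$\int_{A_j}d(\xi)\,1\{\ell_j\le2d\}\,d\sigma\le Ct^{(k+1)/2}+t^{-(k+1)/2}\int_{A_j}d(\xi)^{(k+3)/2}\,d\sigma.$$
Minimize over $t>0$, square, and sum over $j$. We obtain the deterministic inequality
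$$\sum_jI_j^2\le C\sum_j\eta_j^{k+1}+C\int d(\xi)^{(k+3)/2}\,d\sigma.$$
Lemmas A.1(c) and A.2 now give
$$E\|T_{\mathcal U}-ET_{\mathcal U}\|^2\le C(m/m_{k+1}+r^{k+3}+\varepsilon^{k+3})\le C\Psi.\tag{B.4}$$

The matrix $ET_{\mathcal U}$ is diagonal, because the law of $v$ is invariant under sign changes of coordinates. Moreover, $\big|h(\xi)-\|\xi'\|\big|\le d(\xi)+\max_j\eta_j$, so
$$\|ET_{\mathcal U}-T^\circ\|\le C\{r^2+\varepsilon^2+(m/m_{k+1})^{1/(k+1)}\}.$$
For small $\Psi$, Lemma A.3 shows that the first diagonal entry of $ET_{\mathcal U}$ exceeds the others by a constant. The upper bound follows from (B.1), (B.4) and Lemma 3.1, applied conditionally on $\mathcal U$. ∎

### Proof of Theorem 4.1: lower bound

Put
$$f(\xi)=\frac{\sqrt{\lambda_1\lambda_2}\,\xi_1\xi_2}{\xi^T\Lambda\xi},\qquad J(h)=\int\omega(h)f\,d\sigma,$$
so that $(T_{\mathcal U})_{12}=J(h)$. The function $f$ has the sign of $\xi_1\xi_2$, and $\sqrt\delta\,|\xi_1\xi_2|\le|f|\le1$ on the sphere. The functional $J$ is Lipschitz in the supremum norm. Steps 1–4 prove that
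$$EJ(h)^2\ge c\Psi.\tag{B.5}$$

*Step 1: two reference configurations.* Let $\theta^*=(\mathbf e_1+\mathbf e_2)/\sqrt2$ and $h^\dagger(\xi)=|\theta^{*T}\xi|$. Pairing $\xi$ with its reflection in the second coordinate gives
$$J(h^\dagger)=\int_{\xi_1\xi_2>0}\Big\{\omega\Big(\frac{|\xi_1+\xi_2|}{\sqrt2}\Big)-\omega\Big(\frac{|\xi_1-\xi_2|}{\sqrt2}\Big)\Big\}f\,d\sigma\ge c.$$

For $2\le k<p$ and $0<a\le1/8$, let
$$v^*=\sqrt{1-a^2}\,\theta^*+a\mathbf e_{k+1},\qquad h^*(\xi)=\max(\|\xi'\|,|v^{*T}\xi|).$$
By symmetry, $J(h^*)=\int\{\omega(h^*)-\omega(\|\xi'\|)\}f\,d\sigma$, and the factor in braces is nonnegative.

Consider the set where $\|\xi'\|\ge1/2$, $\xi_{k+1}\ge1/2$ and $\|\zeta-\theta^*\|\le\sqrt a/2$. It has measure at least $ca^{(k-1)/2}$, and on it $f\ge c$ and $h^*\ge\|\xi'\|+a/4$. Where $f<0$, we have $|v^{*T}\xi|\le\|\xi'\|/\sqrt2+a$, and hence $h^*-\|\xi'\|\le a1\{\|\xi'\|\le4a\}$. By (A.2),
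$$J(h^*)\ge ca^{(k+1)/2}-Ca^{k+1}.$$

Fix $a$ so small that $J(h^\dagger)$ and $J(h^*)$ are at least $2c_1>0$, for every $k$. Next fix $t\in(0,a/2)$ so small that $J\ge c_1$ within uniform distance $3t$ of either function. A large constant $K$ will be chosen last.

*Step 2: few directions.* Suppose $m<Km_2$, so that $m\le K\delta^{-1/2}$. By Lemma A.1(d) with $k=2$, all the $v_j$ lie within $t$ of $\theta^*$ with probability at least $c(K)$. On this event $J(h)\ge c_1$. Since $\Psi\le p$, (B.5) follows.

Otherwise, let $k$ be the largest index with $m\ge Km_k$. Then
$$m<Km_{k+1},\qquad r\le K^{-1/(k-1)},\qquad\Psi\le p\,(r^{k+3}+m/m_{k+1}).$$
We consider two cases, according to which of the last two terms is larger.

*Step 3: one stray direction.* Suppose $m/m_{k+1}\ge r^{k+3}$, so that $k<p$. Let $E_j$ be the event that

- $\|v_j-v^*\|\le t$;
- every other direction has $\eta\le t$;
- the vectors $\theta$ of the other directions form a $t$-net of $\mathbb S^{k-1}$.

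These events are disjoint, because $\eta_j\ge a-t>t$ on $E_j$. On each of them $\sup|h-h^*|\le3t$, so $J(h)\ge c_1$.

The first requirement has probability at least $c/m_{k+1}$, by Lemma A.1(d) with $k+1$ in place of $k$. For the second, $\pi=P(\eta>t)$ satisfies $1-\pi\ge P(Y\le t)\ge c$ and $\pi\le CK/m$. Hence
$$(1-\pi)^{m-1}\ge\exp\{-m\pi/(1-\pi)\}\ge c(K).$$
Conditionally on the second requirement, the other vectors $\theta$ are independent, with density at least $P(Y\le t)/m_k$. Cover $\mathbb S^{k-1}$ by finitely many caps of radius $t/2$. The probability that some cap is missed is at most $Ce^{-cK}$, with constants free of $K$. This is at most $1/2$ for large $K$.

Summing over $j$ gives $P\{J(h)\ge c_1\}\ge c(K)\,m/m_{k+1}$, and (B.5) follows.

*Step 4: local fluctuations.* Suppose $m/m_{k+1}<r^{k+3}$. Then $\varepsilon^k\le r^{2k+2}$, so $\varepsilon\le r^2$. The constants in this step do not depend on $K$, so we may take $r$ as small and $m$ as large as needed.

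Let $h_-(\xi)=\max_{j\ge2}|v_j^T\xi|$. By symmetry, $EJ(h)=EJ(h_-)=0$. Therefore
$$\phi(v):=E[J(h)\mid v_1=v]=\int f(\xi)\,E\big\{\omega(|v^T\xi|)-\omega(h_-(\xi))\big\}_+\,d\sigma(\xi).\tag{B.6}$$
The variables $\phi(v_j)$ are mutually orthogonal projections of $J(h)$. Bessel's inequality gives $EJ(h)^2\ge m\,E\phi(v_1)^2$.

Put $b=1/(4\sqrt k)$. Consider those $v$ for which $\eta\le\varepsilon$ and all coordinates of $\theta$ are at least $3b$. By Lemma A.1, this set has probability at least $c/m_k$. We show that $\phi(v)\ge cr^{k+1}$ on it.

First take $\xi$ with $\|\xi'\|\ge1/2$ and $\|\zeta-\theta\|\le r$. These $\xi$ have measure at least $cr^{k-1}$. For each of them, all coordinates of $\zeta$ are at least $2b$, and
$$f(\xi)\ge c,\qquad|v^T\xi|\ge\|\xi'\|(1-\varepsilon^2-r^2/2)-\varepsilon\ge\|\xi'\|-2r^2.$$
Let $\tilde v$ be an independent direction, with associated $\tilde\theta$ and $\tilde\eta$. By (A.1), the inequality $|\tilde v^T\xi|>\|\xi'\|-3r^2$ requires $\tilde\theta$ to lie within $2(\tilde\eta+3r^2)^{1/2}$ of $\pm\zeta$. If $\tilde\eta\le b^2/8$, this distance is at most $b$. Within distance $b$ of $\pm\zeta$, the density of $\tilde\theta$ is at most $b^{-k}/m_k$. Lemma A.1(b,c) therefore gives
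$$P\{|\tilde v^T\xi|>\|\xi'\|-3r^2\}\le\frac C{m_{k+1}}+\frac C{m_k}E(\varepsilon Y+3r^2)^{(k-1)/2}\le\frac Cm.$$
Thus $h_-(\xi)\le\|\xi'\|-3r^2$ with probability at least $(1-C/m)^{m-1}\ge c$. These $\xi$ contribute at least $cr^{k-1}r^2$ to (B.6).

Negative contributions arise only where $\xi_1\xi_2<0$. There $\zeta$ is at distance at least $3b$ from both $\theta$ and $-\theta$, so
$$|v^T\xi|\le\|\xi'\|(1-4b^2)+\varepsilon.$$
Since $h_-\ge h_{(2)}$, Lemma A.2 gives $h_-(\xi)\ge\|\xi'\|(1-2b^2)$ outside an event of probability $2\exp(-cr^{1-k})$. When this inequality holds, the positive part in (B.6) is at most $C\varepsilon1\{\|\xi'\|\le C\varepsilon\}$. By (A.2), the total negative contribution has size at most
$$C\varepsilon^{k+1}+C\exp(-cr^{1-k})\le Cr^{2k+2}.$$
Hence $\phi(v)\ge cr^{k+1}$, and
$$EJ(h)^2\ge c\,(m/m_k)\,r^{2k+2}=cr^{k+3}.$$
This completes the proof of (B.5).

*Step 5: sampling error.* By (B.2), (B.5) and Lemma 3.1,
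$$MSPA(\hat\gamma_{\mathcal U})\ge c\Psi-C/n.\tag{B.7}$$
We combine this with Le Cam's two-point argument. Let $Q$ rotate the first two coordinates through the angle $\alpha=c_0/\sqrt n$. By equivariance and the uniformity of the directions, the MSPA is the same at $\Lambda$ and at $Q\Lambda Q^T$.

After standardization, the two laws are those of $Z$ and $AZ$, where $A=\Lambda^{-1/2}Q\Lambda^{1/2}$ and $\|A-I\|\le C\alpha$ by (C2). Under (C1), their Kullback–Leibler divergence is a smooth function of $A$ with minimum zero at $I$. It is therefore at most $C\alpha^2$. For small $c_0$, Pinsker's inequality shows that the laws of the two samples are within $1/2$ in total variation. Under one of them, the angular error is then at least $\alpha/2$ with probability at least $1/4$.

Thus $MSPA(\hat\gamma_{\mathcal U})\ge c/n$. A suitable convex combination of this bound and (B.7) proves the theorem. ∎

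### Proof of Corollary 4.2

Part (a) is (2) with $k=p$, since the finitely many $m<m_p$ affect only the constants. The upper bound in (b) follows from (2), $m_p\le\kappa^{(p-1)/2}$ and $\Psi\le p$. For the lower bound, take $\Lambda=\operatorname{diag}(2,1,\dots,1,\lambda_p)$ and choose $\lambda_p\in[2/\kappa,1]$ so that $m_p\asymp\min(m,\kappa^{(p-1)/2})$. ∎

### Proof of Theorem 4.3

*Step 1: an isolated cluster.* Let $L\ge2$ be a large constant, and put $\rho_i=L^{-2}(4L^2)^{-i}$. We claim that for some $u_*\in\mathcal U$ and some $0\le i\le\log_2m$, no $u\in\mathcal U$ satisfies
$$\rho_i/L<\angle(u,u_*)\le L\rho_i.$$

Start with $i=0$ and any center in $\mathcal U$. Suppose the annulus contains a direction $u$. The angular balls of radius $2L\rho_{i+1}=\rho_i/(2L)$ about $u$ and about the center are then disjoint. Both lie in the ball of radius $2L\rho_i$ about the center, so one of them contains at most half of its directions. Move to the center of that ball and increase $i$ by one. Each ball contains its own center, so this can happen at most $\log_2m$ times.

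Write $\rho$ for the final $\rho_i$. Then $(2m)^{-C(L)}\le\rho\le L^{-2}$.

*Step 2: two scatter matrices.* Choose coordinates with $u_*=\mathbf e_p$, and let primes denote the first $p-1$ coordinates. Put
$$\Lambda=\operatorname{diag}(2,1,\dots,1,\rho^2),\qquad\theta_\pm=(\mathbf e_1\pm\mathbf e_2)/\sqrt2\in\mathbb R^{p-1},$$
and let $\Lambda'$ be the leading block of $\Lambda$ of size $p-1$. Choose rotations $\Gamma_\pm$ with
$$\Gamma_\pm^T\mathbf e_p=S\big((\rho\Lambda'^{-1/2}\theta_\pm,1)\big),\qquad\|\Gamma_\pm-I\|\le\rho.$$
Under $\Sigma_\pm=\Gamma_\pm\Lambda\Gamma_\pm^T$, the standardized version of $u_*$ is $v_\pm=(\theta_\pm,1)/\sqrt2$.

We use $\|S(x)-S(y)\|\le2\|x-y\|/\|y\|$ to locate the other directions. If $\angle(u,u_*)\le\rho/L$, the standardized version of $u$ is, up to sign, within $C/L$ of $v_\pm$. Every other $u\in\mathcal U$ satisfies
$$\|u'\|\ge L\rho/2,\qquad\|\Lambda^{1/2}\Gamma_\pm^Tu-(\Lambda'^{1/2}u',0)\|\le3\rho.$$
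Its standardized version is thus within $C/L$ of $(S(\Lambda'^{1/2}u'),0)$ under both matrices.

Consequently, under $\Sigma_\pm$ the function $h_{\mathcal U}(z)$ is within $C\|z\|/L$ of
$$\max\{h_0(z'),\,|\theta_\pm^Tz'+z_p|/\sqrt2\}.$$
Here $h_0$ is the same function for both signs, and $0\le h_0(z')\le\|z'\|$.

*Step 3: comparison.* Let $f_0(z')=\sqrt2z_1z_2/(z'^T\Lambda'z')$, and let $f$ be as in the proof of Theorem 4.1. Since $p\ge3$,
$$E|f(Z)-f_0(Z')|\le\rho\,E(|Z_p|/\|Z'\|)\le C/L.$$
Define $P_\pm(t,z')=P(|\theta_\pm^Tz'+Z_p|>\sqrt2t\mid Z'=z')$. If $T^\pm$ denotes the matrix (1) under $\Sigma_\pm$, then
$$T^+_{12}-T^-_{12}\ge E\int_{h_0(Z')}^\infty w'(t)f_0(Z')\{P_+(t,Z')-P_-(t,Z')\}\,dt-C/L.$$

By (C1), the conditional density of $Z_p$ is even and strictly decreasing on $[0,\infty)$. For $t>0$, it follows that $P(|b+Z_p|>\sqrt2t\mid Z')$ is strictly increasing in $|b|$. Also, $|\theta_+^Tz'|-|\theta_-^Tz'|$ has the sign of $z_1z_2$, as does $f_0$. The integrand is therefore positive almost everywhere.

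Raising the lower limit to $\|Z'\|$ bounds the expectation below by a constant $c_2>0$ that depends on neither $\mathcal U$ nor $L$. Choose $L$ with $C/L\le c_2/2$. Then $|T^\pm_{12}|\ge c_2/4$ for at least one sign. For that sign, Lemma 3.1, Markov's inequality and (B.2) complete the proof. ∎

### Proof of Theorem 5.1

Constants may now depend on $\Sigma$. Call a sequence of finite random sets $\mathcal V$ *filling* if $\inf_{\|\xi\|=1}h_{\mathcal V}(\xi)\to1$ in probability. The sets $\mathcal U$ are filling, and so are their finite supersets. Put $W_{\mathcal V}(z)=w(h_{\mathcal V}(z))-w(\|z\|)$. Since $tw'(t)$ is bounded, $\sup|W_{\mathcal V}|=o_P(1)$ for filling sets.

*Step 1: an expansion.* We show that for filling sets, even if they depend on the data,
$$\hat S_{\mathcal V}-\hat S=\frac1n\sum_iW_{\mathcal V}(z_i)SS(x_i;\hat\mu)+o_P(n^{-1/2}).\tag{B.8}$$
The linearization is of the kind used for exact depths by Massé (2004) and Zuo et al. (2004). Work in standardized coordinates, and put
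$$\mathbb G_n(z,v)=\sqrt n\{H_n(z,v)-g(|v^Tz|)\}.$$
This is even in $v$, and is uniformly $O_P(1)$ by (B.3). Fix an annulus $\mathcal A=\{1/R\le\|z\|\le R\}$. For any $a_n\to0$, we claim that
$$\sup\{|\mathbb G_n(z,v)-\mathbb G_n(z,S(z))|:z\in\mathcal A,\ \|v-S(z)\|\le a_n\}=o_P(1).\tag{B.9}$$

Halfspaces form a Donsker class, so their empirical process is asymptotically equicontinuous for the measure of the symmetric difference (van der Vaart and Wellner, 1996). In (B.9) we have $v^Tz\ge1/(2R)$ for large $n$. For halfspace depth, with probability tending to one,
$$\mathbb G_n(z,v)=-\sqrt n(F_n-F)\{y:v^Ty\ge v^Tz\}$$
for all these pairs, and (B.9) follows.

For projection depth, almost surely no hyperplane contains more than $p$ observations. The halfspace defining a median and the slab defining a MAD therefore have empirical mass $1/2+O(1/n)$. Equicontinuity, Taylor expansion and $G'(q)=G'(-q)$ give, uniformly in $v$,
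$$\mathrm{med}(v)=-\frac{(F_n-F)\{v^Ty\le0\}}{G'(0)}+o_P(n^{-1/2}),$$
$$\mathrm{MAD}(v)=q-\frac{(F_n-F)\{|v^Ty|\le q\}}{2G'(q)}+o_P(n^{-1/2}).$$
For $v^Tz\ge1/(2R)$, $H_n$ is a smooth function of these two quantities near $(0,q)$. So (B.9) holds here too.

Now consider the directions that come within $1/n$ of the supremum of $H_n(z,\cdot)$ or of $g(|v^Tz|)$ over $v(\mathcal V)$. By (B.3) and the filling property, they lie within $o_P(1)$ of $\pm S(z)$, uniformly on $\mathcal A$. Hence (B.9) gives, uniformly on $\mathcal A$,
$$\tilde D^n_{\mathcal V}=g(h_{\mathcal V}(z))+n^{-1/2}\mathbb G_n(z,S(z))+o_P(n^{-1/2}).$$
The same holds for the exact depth, with $\|z\|$ in place of $h_{\mathcal V}(z)$. Squaring and subtracting gives
$$(\tilde D^n_{\mathcal V})^2-(\tilde D^n)^2=W_{\mathcal V}+o_P(n^{-1/2})\quad\text{on }\mathcal A.$$
Outside $\mathcal A$ the remainder is at most $C\Delta_n$. The fraction of observations there converges to $P(Z\notin\mathcal A)$, so letting $R\to\infty$ proves (B.8).

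*Step 2: the first column.* Suppose that $\mathcal V$ is also independent of the data. Replacing $\hat\mu$ by 0 in (B.8) costs at most $L_n\sup|W_{\mathcal V}|=o_P(n^{-1/2})$. Chebyshev's inequality, conditionally on $\mathcal V$, then gives
$$\hat S_{\mathcal V}-\hat S=T_{\mathcal V}-T+o_P(n^{-1/2}).\tag{B.10}$$
Recall that $T$ is diagonal. In case (a), (B.4) shows that the off-diagonal entries of $T_{\mathcal U}$ are $o_P(n^{-1/2})$.

In case (b), let $\mathcal V=\mathcal U\cup(I-2\mathbf e_1\mathbf e_1^T)\mathcal U$. This set is independent of the data, and $(T_{\mathcal V})_{j1}=0$ for $j>1$ by symmetry. For unit $\xi$,
$$h_{\mathcal V}(\xi)=1-\tfrac12\operatorname{dist}(\xi,\pm v(\mathcal V))^2,$$
and likewise for $\tilde{\mathcal U}$. The two distances are uniformly $o_P(1)$. They differ uniformly by $O_P(n^{-1/2})$, because $u\mapsto v(u)$ is Lipschitz. Thus $\sup|W_{\tilde{\mathcal U}}-W_{\mathcal V}|=o_P(n^{-1/2})$, and (B.8) gives $\hat S_{\tilde{\mathcal U}}-\hat S_{\mathcal V}=o_P(n^{-1/2})$.

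*Step 3: the eigenvector.* In both cases, the approximate matrix and $\hat S$ converge in probability to $T$. By (B.10), the off-diagonal parts of their first columns differ by $o_P(n^{-1/2})$. By Lemma 3.1, these parts are $O_P(n^{-1/2})$.

Write either matrix as $\begin{pmatrix}a&b^T\\b&M\end{pmatrix}$, with largest eigenvalue $\hat\lambda$. With probability tending to one, its leading eigenvector is proportional to $(1,(\hat\lambda I-M)^{-1}b)$. By Lemma A.3 with $k=p$, the inverse converges to the same finite limit for both matrices. The two eigenvectors therefore differ by $o_P(n^{-1/2})$. ∎

## References

S. Briend, G. Lugosi and R. I. Oliveira. On the quality of randomized approximations of Tukey's depth. arXiv:2309.05657, 2023.

J. A. Cuesta-Albertos and A. Nieto-Reyes. The random Tukey depth. *Comput. Statist. Data Anal.*, 52:4979–4988, 2008.

R. Dyckerhoff. Data depths satisfying the projection property. *Allg. Statist. Archiv*, 88:163–190, 2004.

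B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 9:586–596, 1981.

J. M. Hammersley and K. W. Morton. A new Monte Carlo technique: antithetic variates. *Proc. Cambridge Philos. Soc.*, 52:449–475, 1956.

N. Locantore, J. S. Marron, D. G. Simpson, N. Tripoli, J. T. Zhang and K. L. Cohen. Robust principal component analysis for functional data. *TEST*, 8:1–73, 1999.

A. F. Magyar and D. E. Tyler. The asymptotic inadmissibility of the spatial sign covariance matrix for elliptically symmetric distributions. *Biometrika*, 101:673–688, 2014.

S. Majumdar. Robust estimation of principal components from depth-based multivariate rank covariance matrix. arXiv:1502.07042, 2015.

S. Majumdar and S. Chatterjee. On weighted multivariate sign functions. *J. Multivariate Anal.*, 191, 2022. arXiv:1905.02700.

J.-C. Massé. Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean. *Bernoulli*, 10:397–419, 2004.

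S. Nagy, R. Dyckerhoff and P. Mozharovskyi. Uniform convergence rates for the approximated halfspace and projection depth. *Electron. J. Statist.*, 14:3939–3975, 2020.

M. Reitzner. Random polytopes and the Efron–Stein jackknife inequality. *Ann. Probab.*, 31:2136–2166, 2003.

R. M. Richardson, V. H. Vu and L. Wu. An inscribing model for random polytopes. *Discrete Comput. Geom.*, 39:469–499, 2008.

N. Turchi and F. Wespi. Limit theorems for random polytopes with vertices on convex surfaces. *Adv. Appl. Probab.*, 50:1227–1245, 2018.

D. E. Tyler. Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika*, 74:579–589, 1987.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, New York, 1996.

Y. Yu, T. Wang and R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102:315–323, 2015.

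Y. Zuo and H. Cui. Depth weighted scatter estimators. *Ann. Statist.*, 33:381–413, 2005.

Y. Zuo, H. Cui and X. He. On the Stahel–Donoho estimator and depth-weighted means of multivariate data. *Ann. Statist.*, 32:167–188, 2004.
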